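# Median Bias of the Bayesian Loss for Crowd Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian loss asks a predicted density map to give unit mass to a soft Voronoi cell around each annotated dot. For one annotation this leaves the map underdetermined, although every map with zero loss has the correct count. We ask what the loss determines when the image does not reveal the individual dots. For large crowds of independent dots, all near-minimizers of the expected loss converge to one map, and its count can be wrong even when the number of people is known. The limit is the true density times a universal factor $c(\theta)$, where $\theta$ is the mean number of dots under the Gaussian kernel. This factor is the reciprocal of the median mass of a size-biased soft Poisson–Voronoi cell. We prove that $c(0)<0.95$, and published simulations give $c(0)\approx0.84$. For wide kernels we prove that $1-c(\theta)\sim 7/(180\theta)$. Finally, we show that up to scale, exactly one convex penalty on the cell masses is free of count bias.

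## 1 Introduction

A crowd counting network is trained on dot annotations and outputs a density map whose total mass is the count. The Bayesian loss of Ma et al. [2] shares the predicted mass among the dots and penalizes each share by its absolute deviation from one. It remains in use [6].

When introducing DM-Count, Wang et al. [1, Sec. 4.2] raised two objections to this loss: it needs a Gaussian kernel, and infinitely many maps make it vanish. The second objection concerns a single annotation, and it says nothing against the count, because shares that all equal one add up to the number of dots. A network, however, must serve all annotations that are compatible with what it sees. In a blurred region, or under large annotation noise, there are many of them. Does averaging over these annotations determine the map, and is the count still right?

We show that averaging determines the map at large scales and introduces a bias. Adding mass at a location helps if the cell covering that location holds less than one person, and hurts otherwise. The optimum therefore balances a median. A given location tends to lie in a large cell, so this median is taken over size-biased cells. Our contributions are the following.

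- We identify the limit of all near-optimal predictions, for every kernel width on the scale of the spacing between dots.
- We prove that the limit undercounts for narrow and for wide kernels, with a sharp constant in the wide case. A wide Gaussian thus protects the count, and removing it loses about one person in six.
- We characterize the penalty that removes the bias, and show that it recovers the true density.

## 2 Previous Work

### 2.1 Crowd Counting Losses

The closest work is [1]. It gives the dimension count behind the underdetermination, and it bounds the risk of other losses relative to their population minimizers. Wan et al. [3] relate the Bayesian loss to unbalanced optimal transport. Lin et al. [4] treat entropic bias, which arises already for a fixed annotation, and use a Kullback–Leibler penalty on a marginal. ZIP [5] uses a Poisson-type likelihood on fixed blocks. We know of no earlier description of the population minimizer of the Bayesian loss.

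In segmentation, label uncertainty is known to bias the volume of Dice-optimal predictions [7, 8]. Our question is similar in spirit, but here the regions on which the loss is evaluated depend on the random labels.

### 2.2 Poisson–Voronoi Cells

At unit intensity, the typical planar cell has mean area 1 and six sides on average. Gilbert [9] computed the second moment of its area, $1.280$. We use only that it is at most $1.3$. The area has a Gamma-mixture representation [10], and its distribution has been fitted by simulation [11]. The reciprocal area of the cell covering a location is a standard intensity estimator [12], whose median version is examined numerically in [13]. We have not found a proof that the median area of this cell exceeds 1, nor an analysis of soft cells.

## 3 The Expected Bayesian Loss

Let $\Omega=[0,1]^2$ be the image and $q_1,\dots,q_N\in\Omega$ the dots. A prediction is a finite nonnegative measure $u$ on $\Omega$, the continuum version of a density map. Its count is $\|u\|=u(\Omega)$. Define

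$$p_i(x)=\frac{e^{-|x-q_i|^2/2\sigma^2}}{\sum_j e^{-|x-q_j|^2/2\sigma^2}},\qquad \ell_B(u)=\sum_{i=1}^N\big|1-\langle p_i,u\rangle\big|,\qquad \mathcal R(u)=\mathbb E\,\ell_B(u).$$

For $\sigma=0$, $p_i$ is the indicator of the Voronoi cell of $q_i$, with ties shared equally. The expectation is over the annotation given the image.

**The crowd model.** As $N\to\infty$, we assume the following.

- **(A1)** The dots are independent with densities $f_{N,i}$. The average of these densities converges uniformly to a continuous positive density $f$, and $\max_i\sup f_{N,i}=o(N)$.
- **(A2)** The width $\sigma=\sigma_N$ satisfies $2\pi N\sigma^2\to\tau\in[0,\infty)$.

Assumption (A1) covers i.i.d. dots, where the image reveals only $N$ and $f$. It also allows visible heads whose dots are displaced by much more than the spacing between heads. The quantity $\theta=\tau f(x)$ is the limiting mean number of dots within distance $\sqrt2\sigma$ of $x$.

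**The count factor.** Add a dot at the origin to a unit-intensity Poisson process $\Pi$ in the plane, and use the width $\sqrt{\theta/2\pi}$. Let $A_\theta=\int p_0(y)\,dy$ be the mass of the soft cell of the added dot. Then $\mathbb EA_\theta=1$. Define the size-biased variable $\hat A_\theta$ by $\mathbb E\varphi(\hat A_\theta)=\mathbb E[A_\theta\varphi(A_\theta)]$, and set

$$c(\theta)=1/\operatorname{median}(\hat A_\theta).$$

## 4 Count Bias and Theoretical Analysis

All proofs are in the supplementary material below.

### 4.1 The Map Selected by the Bayesian Loss

**Theorem 1.** *The median of $\hat A_\theta$ is unique, and $c$ is continuous on $[0,\infty)$. Assume (A1) and (A2). If $\mathcal R(u_N)\le\inf\mathcal R+o(N)$, then*

$$u_N/N\ \longrightarrow\ c(\tau f(x))\,f(x)\,dx\qquad\text{weakly}.$$

The theorem places no smoothness restriction on $u_N$. All near-optimal predictions give the same count, up to $o(N)$, to any fixed rectangle. The factor depends on the local density, so in general a global rescaling does not correct it.

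The theorem also covers the background variant Bayesian+ of [2] with a fixed margin $d>0$. The background posterior at $x$ is at most $e^{-d^2/6\sigma^2}$ unless no dot lies within $d/3$ of $x$. Hence the two risks differ by $o(1)\|u\|$. Near-minimizers of both have mass $O(N)$, so they coincide.

### 4.2 The Size of the Bias

**Theorem 2.**

*a) Without the Gaussian, $c(0)<0.95$.*

*b) As $\theta\to\infty$,*

$$c(\theta)=1-\frac{7}{180\,\theta}+o(1/\theta).$$

By continuity, the loss undercounts for all sufficiently small and all sufficiently large $\theta$. The sign does not follow from size bias alone. For large $\theta$, size bias raises the mean of $\hat A_\theta$ by $45/(180\theta)$, while skewness puts the median $38/(180\theta)$ below the mean. We expect $c(\theta)<1$ for intermediate $\theta$ as well, but have not proved it.

### 4.3 The Unbiased Penalty

For a convex function $F:(0,\infty)\to\mathbb R$ with $F(1)=0$, let $\ell_F(u)=\sum_iF(\langle p_i,u\rangle)$. In the statements about arbitrary annotation laws, $N\ge1$ may be random, with finite mean.

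**Theorem 3.**

*a) Let $F(a)=a-1-\log a$. For every annotation law with finite minimal risk, every minimizer of $\mathbb E\ell_F$ has count $\mathbb EN$. Under (A1) and (A2), minimizers satisfy $u_N/N\to f\,dx$ weakly.*

*b) Suppose that for every finitely supported annotation law, with coincident dots allowed, some minimizer of $\mathbb E\ell_F$ has count $\mathbb EN$. Then $F$ is a nonnegative multiple of $a-1-\log a$.*

For each single annotation, this loss vanishes on exactly the same maps as the Bayesian loss. Underdetermination and count bias are therefore separate properties.

## 5 Numerical Values and Comparisons

We trained no networks. This section only interprets the theorems.

**Narrow kernels.** Ferenc and Néda [11] fit the law of $A_0$ by a Gamma law with shape and rate $7/2$. Size bias raises the shape to $9/2$, which gives median $1.192$ and $c(0)\approx0.84$. This value is an approximation, whereas Theorem 2.a) is a proved bound.

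**Gaussian smoothing.** The pixel-wise $\ell_1$ risk considered in [1, Sec. 4.1] is minimized by the pointwise median of the smoothed annotation. For $\tau>0$ and interior $x$, that annotation divided by $Nf(x)$ converges in law to $D_\theta/\theta$. Here $D_\theta$ is the generalized Dickman variable, whose $j$-th cumulant is $\theta/j$. The classical Edgeworth expansion gives it median $\theta-1/9+o(1)$. For wide kernels, the Bayesian loss therefore misses $7/20$ as many people as this pixel-wise loss.

**DM-Count.** Its transport and total variation terms are invariant under rescaling of $u$. Its optimal count is thus a median of $N$, which is exact in our model.

## 6 Conclusion

Averaging over uncertain dots removes the large-scale ambiguity of the Bayesian loss and multiplies the density by $c(\theta)$. This factor is below one for narrow and for wide kernels, and the penalty $a-1-\log a$ removes it. Real heads are partly visible and repel each other, so the size of the effect on benchmarks remains to be measured.

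## Broader Impact

Crowd estimates inform safety decisions. A bias in the population objective persists with more data and larger networks, so counts in poorly resolved regions deserve separate validation.

## References

[1] B. Wang, H. Liu, D. Samaras, M. Hoai. Distribution matching for crowd counting. NeurIPS, 2020.

[2] Z. Ma, X. Wei, X. Hong, Y. Gong. Bayesian loss for crowd count estimation with point supervision. ICCV, 2019.

[3] J. Wan, Z. Liu, A. Chan. A generalized loss function for crowd counting and localization. CVPR, 2021.

[4] H. Lin et al. Direct measure matching for crowd counting. arXiv:2107.01558.

[5] Y. Ma et al. ZIP: Scalable crowd counting via zero-inflated Poisson modeling. arXiv:2506.19955.

[6] M. Shang, Y. Wang, X. Hong. Gaussian density splatting network. arXiv:2610.10396.

[7] J. Bertels et al. Optimization with soft Dice can lead to a volumetric bias. arXiv:1911.02278.

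[8] M. Nordström et al. On image segmentation with noisy labels. arXiv:2206.06484.

[9] E. Gilbert. Random subdivisions of space into crystals. Ann. Math. Statist. 33, 1962.

[10] S. Zuyev. Estimates for distributions of the Voronoi polygon's geometric characteristics. Random Structures Algorithms 3, 1992.

[11] J.-S. Ferenc, Z. Néda. On the size-distribution of Poisson Voronoi cells. arXiv:cond-mat/0406116.

[12] C. Barr, F. Schoenberg. On the Voronoi estimator for the intensity of an inhomogeneous planar Poisson process. Biometrika 97, 2010.

[13] J.-F. Coeurjolly. Median-based estimation of the intensity of a spatial point process. arXiv:1410.1448.

[14] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[15] P. Erdős. On a lemma of Littlewood and Offord. Bull. AMS 51, 1945.

[16] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.

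[17] E. Carlen, É. Pardoux. Differential calculus and integration by parts on Poisson space. In *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics*, 1990.

[18] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, Ch. XVI. Wiley, 1971.

[19] L. Savage. Elicitation of personal probabilities and expectations. JASA 66, 1971.

## Supplementary Material: Proofs

### A Lemmas

In *magnified coordinates*, lengths are multiplied by $\sqrt N$. For large $N$, the total intensity of the dots then lies between two positive constants, and the width is at most some $\bar s>0$. The positive constants $C,\kappa$ may change from line to line.

**Lemma 1.** *In magnified coordinates, let $\beta_i=\int_{|y-q_i|\le1}p_i(y)\,dy$. Then*

$$\mathbb E[p_i(y)\mid q_i]\le Ce^{-\kappa|y-q_i|^2},\qquad \mathbb E[\beta_i^{-1/3}\mid q_i]\le C.$$

*The same bounds hold for a dot added to a homogeneous Poisson process.*

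*Proof.* Let $r=|y-q_i|$. The disc of radius $r/2$ about $y$ meets the image in area at least $\kappa r^2$. It therefore contains no other dot with probability at most $Ce^{-\kappa r^2}$. If it does contain one, then $p_i(y)\le e^{-3r^2/8\bar s^2}$. This proves the first bound.

Let $d$ be the minimum of 1 and the distance from $q_i$ to the nearest other dot. For $|y-q_i|\le d/2$ we have

$$|y-q_j|^2-|y-q_i|^2\ge(|q_j-q_i|-1)_+^2.$$

Hence $p_i(y)\ge1/Z$, where $Z=1+\sum_{j\ne i}e^{-(|q_j-q_i|-1)_+^2/2\bar s^2}$. It follows that $\beta_i\ge\pi d^2/(16Z)$. Given $q_i$, both $\mathbb EZ$ and $\mathbb Ed^{-1}$ are bounded, the latter because $\mathbb P(d\le r)\le Cr^2$. Hölder's inequality gives the second bound. ∎

For a continuous $v>0$ on $\Omega$, put $b_i=N\int p_iv\,dx$. Let $I(x)$ be a label drawn with probabilities $p_i(x)$.

**Lemma 2.** *Let $x_N\to x$ in $\Omega$.*

*a) If $x$ is interior, then $b_{I(x_N)}$ converges in law to $v(x)\hat A_{\tau f(x)}/f(x)$. Moreover, the law of $\hat A_\theta$ is weakly continuous in $\theta\ge0$.*

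*b) For every $x$ and $L>0$, $\limsup\mathbb P(b_{I(x_N)}\le L)\le\omega(L/v(x))$. The function $\omega$ does not depend on $v$ or on the sequence, and $\omega(0+)=0$.*

*Proof.* a) Magnify about $x_N$ and let $\varphi$ be bounded and Lipschitz. In

$$\mathbb E\varphi(b_I)=\mathbb E\sum_ip_i(0)\varphi(b_i)$$

make three truncations. Keep only the terms with $|q_i|\le r$, integrate $p_iv$ only over $|y|\le2r$, and delete all dots with $|q_j|>3r$. The deletion changes the vector $(p_i(y))_i$ by at most $2\sum_{|q_j|>3r}p_j(y)$ in $\ell_1$. By Lemma 1, the total error is at most $Cr^2e^{-\kappa r^2}$ for $r\ge1$, uniformly in $N$. The same holds for a Poisson process.

Each dot falls in the disc of radius $3r$ with probability $o(1)$. By Le Cam's Poisson approximation, the dots in this disc converge in total variation to a Poisson process of intensity $f(x)$. Also $v\to v(x)$ uniformly on the disc. The truncated expression is bounded and almost surely continuous in the width, including at width zero, where ties are null. Let $N\to\infty$ and then $r\to\infty$.

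After rescaling to unit intensity, the limit is identified by the Mecke formula [14] and translation invariance:

$$\mathbb E\sum_{q\in\Pi}p_q(0)\,\varphi\Big(\int p_q\Big)=\mathbb E[A_\theta\,\varphi(A_\theta)].$$

Taking $\varphi=1$ gives $\mathbb EA_\theta=1$. The same truncation, applied to $\Pi$ with a varying width, proves weak continuity.

b) By Lemma 1, $|q_I|>r$ has probability at most $Ce^{-\kappa r^2}$. Otherwise $b_I\ge v(x)\beta_I/2$ for large $N$. A union bound over the dots with $|q_i|\le r$, together with Markov's inequality, shows that we may take

$$\omega(t)=\inf_{r\ge1}C\big(e^{-\kappa r^2}+r^2t^{1/3}\big).\qquad∎$$

Write $\Gamma_n$ for a Gamma variable with shape $n$ and rate 1.

**Lemma 3** (see [10]). *Let $K\ge3$ be the number of sides of the typical Voronoi cell. Then $A_0=\rho\Lambda$ with $\rho\le1/4$, and given $(K,\rho)$ the variable $\Lambda$ has the law of $\Gamma_K$.*

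*Proof.* Let $\Lambda$ be the area of the set of points whose bisector with the origin cuts the cell. The radial function of this set is twice the support function of the cell, so $\Lambda\ge4A_0$. Given $K=k$, the $k$ neighbors have density proportional to $e^{-\Lambda}$ on a cone in $\mathbb R^{2k}$. Both $\Lambda$ and $A_0$ are homogeneous of degree two. Polar coordinates give the claim. ∎

**Lemma 4.** *The law of $\hat A_\theta$ has no atoms, and its support is an interval.*

*Proof.* It suffices to treat $A=A_\theta$. For $\theta=0$, use Lemma 3. Let $\theta>0$, so that adding a dot strictly decreases $A$.

For the atoms we use a chain argument in the style of [15]. Condition on the dots outside a disc of area $m$, and insert i.i.d. uniform dots into the disc one at a time. The variable $A$ takes any given value at most once along this chain. Every atom therefore has mass at most $\max_n\mathbb P(\mathrm{Poisson}(m)=n)$, which tends to zero as $m\to\infty$.

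Now suppose that $\mathbb P(a<A<b)=0$ with $a<b$. By the Mecke formula, almost surely $A(\Pi+\delta_y)\notin(a,b)$ for almost every $y$. By dominated convergence, this function of $y$ is continuous and tends to $A(\Pi)$ at infinity. It therefore stays on the same side of $(a,b)$ as $A(\Pi)$.

Thus adding a dot never changes the indicator of $\{A\le a\}$. The Poincaré inequality [14] states that $\operatorname{Var}H\le\int\mathbb E(H(\Pi+\delta_y)-H(\Pi))^2dy$. It shows that $\mathbb P(A\le a)\in\{0,1\}$. ∎

### B Proof of Theorem 1

Define

$$G(x,a)=\mathbb E\operatorname{sign}\big(a\hat A_{\tau f(x)}/f(x)-1\big).$$

By Lemmas 2 and 4, $G$ is continuous and nondecreasing in $a$, and it takes each value in $(-1,1)$ exactly once. Hence the solution $a$ of $G(x,a)=t$ is continuous in $(x,t)$. The same lemmas give uniqueness of the median and continuity of $c$. The zero of $G(x,\cdot)$ is $f^*(x)=c(\tau f(x))f(x)$.

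Since $\ell_B(u)\ge\|u\|-N$ and $\mathcal R(0)=N$, the measures $\mu_N=u_N/N$ have bounded mass. Pass to a subsequence with weak limit $\mu$. For a continuous $v>0$, let $g_N(x)=\mathbb E\operatorname{sign}(b_{I(x)}-1)$. Convexity of the absolute value gives

$$\mathcal R(u_N)-\mathcal R(Nv)\ge\mathbb E\sum_i\operatorname{sign}(b_i-1)\,\langle p_i,u_N-Nv\rangle=N\int g_N\,(d\mu_N-v\,dx).$$

Therefore

$$\limsup_N\int g_N\,(d\mu_N-v\,dx)\le0.\tag{1}$$

By Lemma 2.a), $g_N\to G(\cdot,v(\cdot))$ uniformly on compact subsets of the interior.

**Step 1: no mass on the boundary.** Choose $M\ge\max f^*$ with $\omega(1/M)\le1/4$. Take a continuous $v$ with $f^*\le v\le M$, equal to $M$ on $\partial\Omega$ and to $f^*$ at distance at least $\delta$ from $\partial\Omega$.

If $x_N\to x$, then $\liminf g_N(x_N)\ge0$ for interior $x$, and $\liminf g_N(x_N)\ge1/2$ for $x\in\partial\Omega$ by Lemma 2.b). Skorokhod's representation and Fatou's lemma give $\liminf\int g_N\,d\mu_N\ge\mu(\partial\Omega)/2$. On the other hand,

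$$\int g_Nv\,dx\to\int G(x,v)\,v\,dx\le4\delta M.$$

By (1), $\mu(\partial\Omega)\le8\delta M$. Since $\delta$ is arbitrary, $\mu(\partial\Omega)=0$.

**Step 2: identification.** We use Minty's device [16]. By Step 1, inequality (1) becomes

$$\int G(x,v(x))\,(d\mu-v\,dx)\le0\qquad\text{for all continuous }v>0.$$

Let $\varphi$ be continuous with $|\varphi|\le1$. For $0<t<1/2$, define $v_t$ by $G(x,v_t(x))=t\varphi(x)$. Then $\int\varphi\,(d\mu-v_t\,dx)\le0$, and $v_t\to f^*$ uniformly as $t\to0$. Applying this to both $\varphi$ and $-\varphi$ gives $\mu=f^*dx$. ∎

### C Proof of Theorem 2.a)

Let $Q_n(x)=\mathbb P(\Gamma_n>nx)=e^{-nx}\sum_{j<n}(nx)^j/j!$. Put

$$B_n=\frac{0.77\,n}{n-1}+0.03\,n,\qquad \Psi_n(x)=Q_n(x)+B_nx+\frac{0.1}{x}.$$

**Lemma 5.** *For all integers $n\ge4$ and all $x\ge4.2/n$, we have $\Psi_n(x)\ge1.625$.*

*Proof.* We use four facts.

- $Q_n$ is concave on $[0,1-1/n]$ and convex afterwards.
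- By Stirling's inequality, $|Q_n'(1)|=n^{n+1}e^{-n}/n!\le\sqrt{n/2\pi}$.
- $B_n\ge B_6=1.104$ for all $n\ge4$.
- $Q_{n+1}(x)\ge Q_n(x)$ for $0<x\le1$.

For the last fact, let $\pi_n(y)=e^{-y}y^n/n!$. Then

$$Q_{n+1}(x)-Q_n(x)=\pi_n(nx)-\int_0^x\pi_n(nx+w)\,dw.$$

We have $\pi_n(nx+w)\le\pi_n(nx)e^{w(1-x)/x}$. Also $\int_0^xe^{w(1-x)/x}dw\le1$, because $xe^{1-x}\le1$. So the difference is nonnegative.

*Case 1: $n=4,5$, or $n=6$ and $x\ge5/6$.* Here $\Psi_n$ is convex and lies above its tangent at 1. The table gives this tangent, to three decimals.

| $n$ | $\Psi_n(1)$ | $\Psi_n'(1)$ | range of $x$ | lower bound |
|---|---|---|---|---|
| 4 | 1.680 | 0.265 | $x\ge1.05$ | 1.68 |
| 5 | 1.653 | 0.135 | $x\ge0.84$ | 1.63 |
| 6 | 1.650 | 0.040 | $x\ge5/6$ | 1.64 |

*Case 2: $n=6$ and $0<x\le5/6$.* We have $Q_6(0.4)>0.9643$ and $Q_6(5/6)>0.6159$. On $(0,0.4]$ use $0.1/x\ge2/3-10x/9$. On $[0.4,5/6]$ use $0.1/x\ge0.346-0.3x$. Both resulting minorants of $\Psi_6$ are concave. Their endpoint values exceed $1.666$ and $1.628$ on the first interval, and $1.631$ at both ends of the second.

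*Case 3: $n\ge7$ and $x\le1$.* Here $\Psi_n\ge\Psi_6$, and Cases 1 and 2 bound $\Psi_6$ on all of $(0,1]$.

*Case 4: $n\ge7$ and $x\ge1$.* We have $Q_n(1)\ge Q_7(1)>0.449$ and $0.449/1.125>1/\sqrt{2\pi}$. Convexity of $Q_n$ and the bound $0.1/x\ge0.14-0.049x$ give

$$\Psi_n(x)\ge0.449\Big(1-\frac{\sqrt n\,(x-1)}{1.125}\Big)_++(B_n-0.049)\,x+0.14.$$

The right side is smallest at $x=1$ or at its kink. At $x=1$ it is at least $1.644$. At the kink it equals

$$(B_n-0.049)(1+1.125/\sqrt n)+0.14.$$

This is a series in powers of $n$ with positive coefficients, so it is convex in $\log n$. Its values at $n=8,9,10$ are $1.637$, $1.635$ and $1.640$. Its minimum over the integers is therefore at $n=9$. ∎

By Lemma 3, $\hat A_0$ has the law of $\rho\,\Gamma_n$ with $n=K+1$, where the law of $(K,\rho)$ is reweighted by $K\rho$. Write $\hat{\mathbb E}$ for the reweighted expectation. Put $t=1/0.95$ and $X=t/(n\rho)$, so that $X\ge4.2/n$. Then

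$$\hat{\mathbb E}\frac{nX}{n-1}=t,\qquad \hat{\mathbb E}[nX]=t\,\mathbb EK=6t,\qquad \hat{\mathbb E}\frac1X=\frac{\mathbb EA_0^2}{t}\le\frac{1.3}{t}.$$

Lemma 5 now gives

$$\mathbb P(\hat A_0>t)=\hat{\mathbb E}\,Q_n(X)\ge1.625-(0.77+0.18)\,t-\frac{0.13}{t}=0.5015.$$

So the median exceeds $t$, and $c(0)<0.95$. ∎

### D Proof of Theorem 2.b)

Rescale so that the width is 1 and $\Pi$ has intensity $\lambda=\theta/2\pi$. Let $k_j$ be the centered planar Gaussian density with covariance $jI$, and let $k=k_1$. Put

$$\varepsilon^2=\frac1{8\pi\lambda}=\frac1{4\theta},\qquad S(x)=\frac1\lambda\sum_{y\in\Pi}k(x-y).$$

Then

$$A=A_\theta=\int\frac{k(x)}{S(x)+k(x)/\lambda}\,dx.$$

We write $O_*(\varepsilon^j)$ for a term whose $L^q$ norm is $O(\varepsilon^j)$ as $\theta\to\infty$, for each fixed $q$ and uniformly in $x$.

**Step 1: expansion of the cell.** The cumulant formula for Poisson sums gives $\delta:=S-1=O_*(\varepsilon)$. Since $1-e^{-w}\ge w/(1+w)$,

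$$\mathbb Ee^{-tS}=\exp\Big(-\theta\int_0^{t/\theta}\frac{1-e^{-w}}w\,dw\Big)\le(1+t/\theta)^{-\theta}.$$

Integrating against $t^{q-1}$ yields $\mathbb ES^{-q}\le\theta^q\,\Gamma(\theta-q)/\Gamma(\theta)$ for $\theta>q$. Thus $1/S=O_*(1)$.

Apply the identity $(1+z)^{-1}=1-z+z^2-z^3/(1+z)$ with $z=\delta+k/\lambda$. Since $\mathbb E\delta^2=\lambda^{-1}\int k^2$, we obtain

$$A=1-\xi+V+O_*(\varepsilon^3),$$

where

$$\xi=\int k\delta=\frac1\lambda\sum_{y\in\Pi}k_2(y)-1,\qquad V=\int k\,(\delta^2-\mathbb E\delta^2).$$

Gaussian integration gives

$$\frac1\lambda\int k_2^2=\frac1\lambda\int kk_3=\varepsilon^2,\qquad\frac1{\lambda^2}\int k_2^3=\frac43\varepsilon^4,\qquad\frac1{\lambda^2}\int kk_3^2=\frac{16}{15}\varepsilon^4.$$

**Step 2: low frequencies.** Put $W=(A-1)/\varepsilon$ and $X=-\xi/\varepsilon$. The function $\psi(t)=\mathbb E[Ae^{itW}]$ is the characteristic function of $(\hat A_\theta-1)/\varepsilon$. By Step 1,

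$$\psi(t)=\mathbb E\big[e^{itX}(1-\xi+itV/\varepsilon)\big]+O(\varepsilon^2(1+t^2)).$$

Let $h=e^{-itk_2/(\lambda\varepsilon)}$. The exponential formula gives

$$\psi_0(t):=\mathbb Ee^{itX}=\exp\big(-t^2/2-\tfrac29\varepsilon(it)^3+O(\varepsilon^2t^4)\big).$$

The Mecke formula gives

$$\mathbb E[e^{itX}\delta]=\psi_0\,m,\qquad\mathbb E[e^{itX}\delta^2]=\psi_0\,\big(m^2+\lambda^{-1}k^2*h\big),$$

where $m=k*(h-1)=-itk_3/(\lambda\varepsilon)+O(\varepsilon^2t^2)$. Integrating against $k$,

$$\mathbb E[e^{itX}\xi]=\psi_0\,\big(-it\varepsilon+O(\varepsilon^2t^2)\big),$$

$$\mathbb E[e^{itX}V]=\psi_0\,\big(\tfrac{16}{15}\varepsilon^2(it)^2+O(\varepsilon^3(1+t^4))\big).$$

Since $\frac{16}{15}-\frac29=\frac{38}{45}$, for $|t|\le\varepsilon^{-1/12}$ we get

$$\psi(t)=e^{-t^2/2}\Big(1+\varepsilon\,it+\tfrac{38}{45}\varepsilon(it)^3\Big)+O(\varepsilon^2(1+t^6)).\tag{2}$$

**Step 3: high frequencies.** We integrate by parts by moving the dots, in the manner of [17]. Fix a smooth, compactly supported vector field $\zeta$ with $\int\zeta\cdot\nabla k_2=-(8\pi)^{-1/2}$. Define

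$$D=\lambda^{-1/2}\sum_{y\in\Pi}\zeta(y)\cdot\nabla_y,\qquad J=\lambda^{-1/2}\sum_{y\in\Pi}\operatorname{div}\zeta(y).$$

Take a box whose interior contains the support of $\zeta$. Condition on the number of dots in the box and on the dots outside. Then $A$ is smooth in the dots inside. Indeed, each derivative of its integrand is at most a polynomial in $|x|$ times the integrand for an empty box, and this is integrable by Lemma 1. Ordinary integration by parts gives $\mathbb E[DH]=-\mathbb E[JH]$ for the functionals $H$ used below.

For $j\ge1$,

$$D^jS(x)=\lambda^{-j/2-1}\sum_{y\in\Pi}(\zeta\cdot\nabla_y)^jk(x-y)=O_*(\varepsilon^j).$$

Together with $1/S=O_*(1)$, this gives $D^jA=O_*(\varepsilon^j)$, and hence $D^jW=O_*(1)$. Replacing the sum in $DS$ by its mean gives

$$DA=-\lambda^{-1/2}\Big(\int\zeta\cdot\nabla k_2+O_*(\varepsilon)\Big),\qquad\text{so}\qquad DW=1+O_*(\varepsilon).$$

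Also $J=O_*(1)$, because $\int\operatorname{div}\zeta=0$, and $D^jJ=O_*(1)$.

Let $\chi$ be smooth, equal to 1 on $[3/4,5/4]$ and supported in $[1/2,3/2]$. Replacing $A$ by $H=A\chi(DW)$ changes $\psi$ by $O(\varepsilon^j)$, for every $j$. Moreover,

$$\mathbb E[He^{itW}]=-\frac1{it}\,\mathbb E\Big[\Big(D\frac H{DW}+\frac{JH}{DW}\Big)e^{itW}\Big].$$

Iterate this identity $j$ times. All resulting integrands vanish unless $DW\ge1/2$, so they are $O_*(1)$. Thus

$$|\psi(t)|\le C_j\,(|t|^{-j}+\varepsilon^j).\tag{3}$$

**Step 4: the median.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The main term $\gamma(t)$ of (2) is the Fourier–Stieltjes transform of

$$\Phi(w)-\varepsilon\,\phi(w)\Big(1+\tfrac{38}{45}(w^2-1)\Big).$$

By Esseen's smoothing inequality [18], the uniform distance between this function and the distribution function of $(\hat A_\theta-1)/\varepsilon$ is at most

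$$C\int_{|t|\le\varepsilon^{-2}}\frac{|\psi(t)-\gamma(t)|}{|t|}\,dt+C\varepsilon^2.$$

For $|t|\le\varepsilon^2$, use $|\psi-\gamma|\le C|t|$. For $\varepsilon^2\le|t|\le\varepsilon^{-1/12}$, use (2). Beyond that, use (3) with $j=24$. The distance is $O(\varepsilon^{3/2})$.

Taking $w=\varepsilon z$ with $z$ fixed gives

$$\mathbb P(\hat A_\theta\le1+\varepsilon^2z)=\tfrac12+\varepsilon\,\phi(0)\big(z-\tfrac7{45}\big)+o(\varepsilon).$$

The median is therefore $1+\frac7{45}\varepsilon^2+o(\varepsilon^2)=1+\frac7{180\theta}+o(1/\theta)$. ∎

### E Proof of Theorem 3

**a)** Since $\sum_ip_i=1$, we have $\ell_F(u)=\|u\|-N-\sum_i\log\langle p_i,u\rangle$. Replacing $u$ by $ru$ changes the risk by $(r-1)\|u\|-\mathbb EN\log r$. This is minimal at $r=1$ only if $\|u\|=\mathbb EN$.

Now assume (A1) and (A2), and let $\mu$ be a weak limit point of $u_N/N$. For $0<\eta<1$, let $F_\eta\le F$ be obtained by replacing $F$ on $(0,\eta)$ by its tangent at $\eta$. Its derivative $F_\eta'(a)=1-1/\max(a,\eta)$ is bounded and continuous. Also

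$$F(a)-F_\eta(a)\le\log^+(\eta/a)\le3(\eta/a)^{1/3}.$$

By Lemma 1, $\mathbb Eb_i^{-1/3}\le C$, with $C$ depending on $v$ only through $\min v$. Hence (1) holds with $g_N(x)=\mathbb EF_\eta'(b_{I(x)})$ and with right side $C\eta^{1/3}$.

In the interior, $g_N$ converges locally uniformly to $G_\eta(x,v(x))$, where $G_\eta(x,a)=\mathbb EF_\eta'(a\hat A_{\tau f(x)}/f(x))$. Since $\mathbb E[1/\hat A_\theta]=1$, the function $G_\eta(x,a)$ decreases to $1-f(x)/a$ as $\eta\downarrow0$.

Repeat Step 1 of Section B with $f$ in place of $f^*$, choosing $M\ge\max f$ so that $\omega(4/M)\le\eta/4$. After $\delta\to0$ it gives

$$\tfrac12\mu(\partial\Omega)\le C\eta^{1/3}+\int G_\eta(x,f(x))\,f(x)\,dx.$$

The right side tends to zero with $\eta$, so $\mu(\partial\Omega)=0$. Passing to the limit in (1), and then letting $\eta\to0$, gives

$$\int(1-f/v)\,(d\mu-v\,dx)\le0\qquad\text{for all continuous }v>0.$$

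Step 2 of Section B, with $v_t=f/(1-t\varphi)$, yields $\mu=f\,dx$.

**b)** We adapt Savage's argument for the mean [19]. Put all dots at one location, so that $\ell_F(u)=NF(\|u\|/N)$.

Take $a>1>b>0$ with $a/b=n/m$ for positive integers $m<n$, and put $M=am=bn$. Let $N\in\{m,n\}$ have mean $M$. Optimality of the count $M$ gives subgradients $s_a\in\partial F(a)$ and $s_b\in\partial F(b)$ with $(n-M)s_a+(M-m)s_b=0$. Equivalently,

$$\frac{s_a}{1-1/a}=\frac{s_b}{1-1/b}.$$

Such pairs $(a,b)$ are dense, and subgradients converge to the derivative at points of differentiability. Hence $F'(a)=C(1-1/a)$ almost everywhere, for a single constant $C$. Convexity gives $C\ge0$, and $F(1)=0$ gives $F(a)=C(a-1-\log a)$. ∎
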